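# Sharp limits on state-space approximation of Gaussian Processes on trees

Claude

*Autonomous unpublished manuscript*

## Abstract

State-space models make Gaussian Process (GP) inference linear in the number of observations, both on the line and on trees. Loper, Blei, Cunningham and Paninski proved that their Latent Exponentially Generated (LEG) family uniformly approximates every continuous integrable stationary kernel on the line, and observed that the family extends to trees. Here we determine how much of its generality extends with it. LEG kernels remain dense among the kernels that are valid on all trees and forget distant ancestry. The spectral mixtures that prove density on the line do not: sums of independent rank-$r$ components stay at least $1/(48r)$ from the triangle kernel, however many are used. For kernels with finite memory and smoothness $\nu$, the worst-case error at rank $Q$ has exact order $Q^{-\min(2\nu,\nu+1)}$, except at $\nu=1/2$, where it has order $(\log\log Q)/Q$. Finally, branching can raise the necessary rank exponentially. At a small fixed accuracy $\varepsilon$, a seasonal moving average with lag $L$ needs rank $O(\log L)$ on the line and LEG rank $\Theta(L)$ after a single fork. No other Gaussian state-space family avoids this. On a binary tree, the least state dimension among all Gaussian hidden Markov models is $L^{1-\Theta(\varepsilon)}$.

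## 1 Introduction

Gaussian Processes on trees describe traits on phylogenies and measurements on river networks. Work on them follows two threads. The first builds flexible covariances, by letting an arbitrary GP evolve independently after each fork (Jones and Moriarty, 2013) or by taking moving averages of white noise along the tree (Ver Hoef and Peterson, 2010). Direct inference with these covariances takes cubic time. The second uses Markov models, for which message passing takes linear time. Examples include multiscale autoregressions (Irving and Willsky, 2001), multivariate Ornstein–Uhlenbeck models (Mitov et al., 2018; Bastide et al., 2021), and processes on directed metric graphs (Bolin et al., 2026).

On the line, models of the second kind can replace models of the first. Following approximations of particular kernels, such as those of Hartikainen and Särkkä (2010), Loper et al. (2020) showed that LEG state-space kernels are uniformly dense among continuous integrable stationary kernels. Their proof adds many independent components of bounded rank. They left convergence rates open, and listed trees among the extensions of their model.

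However, their theorem does not carry over to trees. The law of a process along one lineage does not determine the covariance between two branches. That covariance records *when* the randomness in an observation entered the lineage, and a finite-dimensional state can keep time only to limited precision.

Here we make this limit exact. To our knowledge, neither density nor rank–error bounds were previously known in this setting. The closest quantitative work concerns clocks. Yang and Renner (2020) show that the tick time of a $d$-dimensional quantum clock has squared mean at most $O(d^2)$ times its variance. The decay of a LEG covariance between simultaneous cousins is such a tick distribution. A variance bound does not survive a uniform perturbation, however, and it says nothing about observations at different times. We start instead from an inequality for exponential sums due to Borwein and Erdélyi (2000). Other borrowed tools are credited where they appear.

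This paper makes three contributions. First, it shows that LEG kernels are general on trees, while sums of independent components of bounded rank are not (Theorems 1 and 2). Second, it finds the optimal error at each rank, up to constants, for every degree of smoothness (Theorem 3). Third, it gives an exponential separation between the line and trees that holds for all Gaussian hidden Markov models (Theorem 4).

We first define the kernels and compare them with other families. We then prove generality, the optimal rates, and the separation, in that order.

## 2 LEG kernels on trees

A *tree* has a trunk extending to time $-\infty$ and finitely many forks. At each fork a lineage splits into finitely many lineages running forward in time. For two points of a tree, let $a,b\ge0$ be the times elapsed since their most recent common ancestor. We work with centered scalar processes, and treat vector observations in Section 7.

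**Definition 1.** A continuous symmetric function $k$ on $[0,\infty)^2$ is a **tree kernel** if, on every tree, some GP has covariances $k(a,b)$. It is **fading** if $k(a,a)\to0$ as $a\to\infty$. Its **lineage kernel** is $\tau\mapsto k(|\tau|,0)$.

**Definition 2.** Let $N,R\in\mathbb R^{Q\times Q}$, $B\in\mathbb R^{1\times Q}$ and $G=NN^\top+R-R^\top$. Run $d\mathbf z=-\frac12G\mathbf z\,dt+N\,d\mathbf w$ with stationary law $\mathcal N(0,I)$, driving different branches by independent Brownian motions. The process $B\mathbf z$ has the tree kernel
$$\tilde k(a,b)=\langle u(a),u(b)\rangle,\qquad u(s)=e^{-sG^\top/2}B^\top .$$
We call this a **LEG kernel of rank $Q$**, with **response** $f(s)=N^\top u(s)$ for $s\in\mathbb R$. We write $\operatorname{err}_Q(k)=\inf\|k-\tilde k\|_\infty$, where the infimum is over LEG kernels of rank at most $Q$.

Independent observation noise changes only the value at $(0,0)$, so by continuity it cannot reduce this error. Note also that every pair $(a,b)$ already occurs on a tree with one fork.

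Throughout, $\mathcal H$ is a real separable Hilbert space with norm $|\cdot|$, and $\hat g(\omega)=\int g(s)e^{-i\omega s}ds$. Positive constants $c,C$ may change between lines and depend at most on the smoothness $\nu$. For $\varphi\in L^2(\mathbb R_+;\mathcal H)$, extended by zero to $\mathbb R$, put
$$k_\varphi(a,b)=\int_0^\infty\langle\varphi(a+s),\varphi(b+s)\rangle\,ds .$$

**Lemma 1 (Moving-average representations).**

1. *The fading tree kernels are exactly the kernels $k_\varphi$.*
2. *If the left shifts of $f\in L^2(\mathbb R_+;\mathcal H)$ span at most $Q$ dimensions, then $k_f$ is a LEG kernel of rank at most $Q$.*
3. *If a LEG kernel with response $f$ is uniformly within $\varepsilon$ of $k_\varphi$, then for all $a,b,h\ge0$,*
$$\Big|\int_0^h\big(\langle f(a+s),f(b+s)\rangle-\langle\varphi(a+s),\varphi(b+s)\rangle\big)ds\Big|\le2\varepsilon. \tag{1}$$

*Proof.*

1. Integrating $\varphi$ backward along each lineage against white noise on the tree gives a process with kernel $k_\varphi$. This kernel is continuous and fading.

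   Conversely, let $k$ be a fading tree kernel. Fix times $a_j>0$ and reals $c_j$, and put $q(h)=\sum_{i,j}c_ic_jk(a_i+h,a_j+h)$. At one point of the trunk attach $m$ separate branches of each length $a_j$. Let $X$ be the sum of the tip values with weights $c_j/m$. Define $X'$ in the same way at the point $h$ units earlier, with lengths $a_j+h$. As $m\to\infty$, we have $\operatorname{Var}X\to q(0)$ and $\operatorname{Var}X'\to q(h)$, while $\operatorname{Cov}(X,X')=q(h)$. Since $\operatorname{Var}(X-X')\ge0$, we get $0\le q(h)\le q(0)$. By continuity this also holds for $a_j\ge0$.

   Thus $k(a,b)=\langle v_a,v_b\rangle$ for vectors in a Hilbert space, and $v_a\mapsto v_{a+h}$ extends to a contraction semigroup on their closed span. It is strongly continuous and tends strongly to zero. Fact A.1 represents it by left shifts. Take $\varphi$ to be the image of $v_0$.

2. Left shifts form a contraction semigroup on the span. In an orthonormal basis they equal $e^{-hG^\top/2}$ with $G+G^\top\succeq0$. Take $N=((G+G^\top)/2)^{1/2}$ and $R=G/2$, and let $B$ list the coordinates of $f$.

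3. Differentiation gives $\tilde k(a,b)-\tilde k(a+h,b+h)=\int_0^h\langle f(a+s),f(b+s)\rangle ds$. The same identity relates $k_\varphi$ to $\varphi$. Subtract the two. ∎

Write $D_hg=g-g(\cdot+h)$. Expanding the square and using (1) gives
$$\Big|\int_I\big(|D_hf|^2-|D_h\varphi|^2\big)\Big|\le8\varepsilon\quad\text{for every bounded interval }I\subset\mathbb R_+. \tag{2}$$

The next lemma says that a response cannot be concentrated in time. It is a vector form of the Nikolskii inequality for exponential sums, with the usual proof (Borwein and Erdélyi, 2000; see also Erdélyi et al., 2020).

**Lemma 2 (Responses spread out).** *Let $f$ be the response of a sum of any number of independent LEG processes, each of rank at most $r$. Let $g$ be a linear combination of translates of $f$. For $t\in\mathbb R$, $h>0$ and integers $n\ge1$,*
$$\int_t^{t+h}|g|^2\le\frac rn\int_{t-(n-1)h}^{t+nh}|g|^2 .$$

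*Proof.* The response of the sum concatenates the individual responses. Both sides therefore add, and it suffices to treat one process.

On $[t,t+nh]$, all translates of $g$ lie in a subspace of $L^2$ of dimension at most $r$. Let $(e_i)$ be an orthonormal basis of it and put $\kappa(s)=\sum_i|e_i(s)|^2$. Every member $v$ satisfies $|v(s)|^2\le\kappa(s)\|v\|_2^2$. Since $\int\kappa\le r$, some interval $[t+jh,t+(j+1)h]$ with $0\le j<n$ has $\int\kappa\le r/n$. Integrate over that interval with $v=g(\cdot-jh)$. ∎

## 3 Connections with other model families on trees

We describe three families and then show that the second is not general.

**Moving averages.** For scalar $\varphi$, the kernels $k_\varphi$ are the tail-down models of Ver Hoef and Peterson (2010). The construction of Jones and Moriarty (2013), applied to a purely nondeterministic stationary process, takes $\varphi$ from its Wold representation. We use two examples. The **triangle kernel** $(1-\max(a,b))_+$, also called linear-with-sill, has $\varphi=\mathbf 1_{[0,1]}$. For an integer $L\ge2$, the **echo kernel** is the seasonal moving average with
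$$\varphi=\big(\mathbf 1_{[0,1]}+\mathbf 1_{[L,L+1]}\big)/\sqrt2 .$$

**Spectral mixtures and Celerité sums.** Loper et al. (2020) realize a spectral mixture (Wilson and Adams, 2013) with a rank-$q$ base kernel as a sum of independent LEG processes of rank $2q$. They realize each positive-definite Celerité term (Foreman-Mackey et al., 2017) with rank 2. Definition 2 carries these realizations to trees.

**Gaussian hidden Markov models.** On a fixed finite tree, such a model has jointly Gaussian states $\mathbf z_v\in\mathbb R^Q$, $Q\ge1$. The components left by deleting any vertex $w$ are independent given $\mathbf z_w$. The observation at $v$ is a linear function of $\mathbf z_v$ plus independent noise. All parameters may depend on the vertex and on the whole tree.

**Theorem 1 (Independent components are not general).** *Every sum of independent LEG processes of rank at most $r$ has uniform error at least $1/(48r)$ against the triangle tree kernel.*

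*Proof.* Let $\varepsilon$ be the error and put $h=1/(2r)$. On $\mathbb R_+$ we have $D_h\varphi=\mathbf 1_{(1-h,1]}$. Apply Lemma 2 to $D_hf$ with $t=1-h$ and $n=2r$. The larger interval is $[0,2-h]$, so (2) gives $h-8\varepsilon\le\frac12(h+8\varepsilon)$. Hence $\varepsilon\ge h/24$. ∎

## 4 Generality of LEG kernels on trees

By Theorem 1, a proof of generality must couple the latent coordinates. We do this by approximating $\varphi$ itself. Assume for now that $\varphi$ is supported in $[0,1]$, and define
$$w_\varphi(h)=\sup_{|t|\le h}\|\varphi(\cdot+t)-\varphi\|_2,\qquad m_\varphi(h)=w_\varphi(h)+\sup_t\|\varphi\mathbf 1_{[t,t+h]}\|_2 .$$

**Lemma 3 (Stability).** *Let $E,E'\in L^2(\mathbb R_+;\mathcal H)$, and put $X(E)=\sup_{a,b\ge0}\big|\int_0^\infty\langle\varphi(a+s),E'(b+s)\rangle ds\big|$. Then*
$$\|k_{\varphi+E'}-k_\varphi\|_\infty\le\|E'\|_2^2+2X(E),$$
*and for $0<h\le1$,*
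$$X(E)\le m_\varphi(h)\big(\|E'\|_2+\|E\|_2/h\big), \tag{3}$$
$$X(E)\le 3w_\varphi(h)\big(\|E'\|_2+\|E\|_\infty/h\big). \tag{4}$$

*Proof.* The first claim follows by expanding the kernel. For any $g\in L^2$, the average $g_h(s)=h^{-1}\int_0^hg(s-t)dt$ satisfies $\|g-g_h\|_2\le w_g(h)$ and $\|g_h'\|_2\le w_g(h)/h$.

For (3), take $g=\varphi(a-b+\cdot)\mathbf 1_{[b,\infty)}$, so that $w_g(h)\le m_\varphi(h)$. Since $g_h$ has compact support and $g_h(0)=0$, the integral defining $X$ equals $\int\langle g-g_h,E'\rangle-\int\langle g_h',E\rangle$. Apply Cauchy–Schwarz.

For (4), replacing $\varphi$ by $\varphi_h$ costs at most $w_\varphi(h)\|E'\|_2$. The support of $\varphi_h$ lies in $[0,2]$, so $\|\varphi_h\|_\infty\le\|\varphi_h'\|_1\le\sqrt2\,w_\varphi(h)/h$. Integration by parts bounds what remains by $(\|\varphi_h\|_\infty+\|\varphi_h'\|_1)\|E\|_\infty$. ∎

Lemma 3 asks us to approximate $\varphi$ together with an antiderivative. Fix a smooth $\rho$ supported in $(-1,2)$ with $\rho(s)=e^s$ on $[0,1]$, and put
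$$\Psi(s)=-\rho(s)\int_s^{s+2}\varphi .$$
Then $\Psi$ is supported in $[-1,1]$, and $\varphi=(e^{-s}\Psi)'$ on $\mathbb R_+$.

Write $\|g\|_{(\nu)}^2=\frac1{2\pi}\int(1+\omega^2)^\nu|\hat g|^2$. Convolution with an interval gains one derivative, and multiplication by $\rho$ is bounded on Sobolev spaces. Therefore
$$\|\Psi\|_{(\nu+1)}\le C\|\varphi\|_{(\nu)}\qquad(\nu\ge0). \tag{5}$$

We capture the low frequencies by damped Poisson summation, a device from numerical Laplace inversion (Abate and Whitt, 1992).

**Lemma 4 (Low frequencies).** *For every integer $Q\ge1$ we can write $\Psi=P+V+W$ on $\mathbb R_+$, with all three functions $\mathcal H$-valued, so that:*

1. *$P$ is a sum of decaying exponentials whose shifts span at most $8Q+1$ dimensions;*
2. *$V$ is defined on $\mathbb R$ and $|\hat V|\le|\hat\Psi|\,\mathbf 1_{\{|\omega|\ge Q\}}$;*
3. *$|W|+|W'|\le Ce^{-\sqrt Q}\|\varphi\|_2$ on $\mathbb R_+$.*

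*Proof.* Normalize $\|\varphi\|_2=1$. Let $K(s)=e^{-Qs^2}\sin(2Qs)/(\pi s)$, so that
$$\hat K(\omega)=(4\pi Q)^{-1/2}\int_{-2Q}^{2Q}e^{-(\omega-t)^2/(4Q)}dt .$$
For real $\omega$ this lies in $[0,1]$, and $1-\hat K(\omega)\le2e^{-Q/4}$ when $|\omega|\le Q$. Put $\Psi_0=\Psi*K$, and let $V$ be the part of $\Psi-\Psi_0$ with frequencies $|\omega|\ge Q$. By (5), the other part and its derivative are at most $C\sqrt Qe^{-Q/4}$. It remains to approximate $\Psi_0$.

We have $|\Psi_0(s)|+|\Psi_0'(s)|\le CQ^2e^{-Q(|s|-1)_+^2}$. With $\lambda=\sqrt Q$, Poisson summation applied to $e^{\lambda s}\Psi_0(s)$ gives
$$\sum_{m\in\mathbb Z}e^{2\pi\lambda m}\Psi_0(s+2\pi m)=\frac1{2\pi}\sum_{n\in\mathbb Z}\hat\Psi(n+i\lambda)\hat K(n+i\lambda)e^{(in-\lambda)s}.$$
Let $P$ consist of the terms on the right with $|n|\le4Q$. It is real by conjugate symmetry.

For $s\ge0$, the following estimates hold for the terms and for their derivatives. On the left, the terms with $m<0$ total at most $CQ^2e^{-2\pi\lambda}$, and those with $m>0$ total at most $CQ^2e^{-20Q}$. On the right, $|\hat\Psi(n+i\lambda)|\le Ce^\lambda$, and $|\hat K(n+i\lambda)|\le e^{1/4}\hat K(n)\le Ce^{-|n|/4}$ for $|n|>4Q$. So the omitted terms total at most $CQe^{\lambda-Q}$. Each of these errors is at most $Ce^{-\sqrt Q}$. ∎

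**Theorem 2 (Flexibility of LEG kernels on trees).** *If $\varphi$ is supported in $[0,1]$, then $\operatorname{err}_{9Q}(k_\varphi)\le C\,m_\varphi(1/Q)^2$. Every fading tree kernel is a uniform limit of LEG kernels.*

*Proof.* Write $m=m_\varphi(1/Q)$, and note that $\|\varphi\|_2\le\sqrt Q\,m$. The function $\Psi'-\rho\varphi$ has $\|\cdot\|_{(1)}$ norm at most $C\|\varphi\|_2$. Hence $w_{\Psi'}(1/Q)\le C(w_\varphi(1/Q)+\|\varphi\|_2/Q)\le Cm$. For $|\omega|\ge Q$, the mean of $|e^{i\omega t}-1|^2$ over $t\in[0,1/Q]$ is bounded below. Plancherel's theorem therefore gives $\|V'\|_2+Q\|V\|_2\le Cm$.

Take $f=(e^{-s}P)'$. By Lemma 1, $k_f$ is a LEG kernel of rank at most $9Q$. We have $f=\varphi+E'$ with $E=-e^{-s}(V+W)$, and $\|E'\|_2+Q\|E\|_2\le Cm$. Lemma 3, with (3), proves the bound.

A general fading kernel is some $k_\varphi$. Since $\|k_\varphi-k_\psi\|_\infty\le(\|\varphi\|_2+\|\psi\|_2)\|\varphi-\psi\|_2$, we may assume that $\varphi$ has compact support. Rescaling time preserves LEG rank, so we may take the support in $[0,1]$. Finally, $m_\varphi(h)\to0$ as $h\to0$. ∎

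For the triangle kernel, $m_\varphi(h)\le3\sqrt h$. Theorems 1 and 2 thus show that its error has exact order $1/Q$.

## 5 Optimal error at a given rank

For $\nu>0$, let
$$\mathcal E_\nu(Q)=\sup\big\{\operatorname{err}_Q(k_\varphi):\ \operatorname{supp}\varphi\subset[0,1],\ \|\varphi\|_{(\nu)}\le1\big\}.$$
Both conditions can be read from the kernel. The first says that $k(1,1)=0$. The second says that the spectral density of the lineage kernel integrates $(1+\omega^2)^\nu$ to at most 1. For integer $\nu$, it bounds the first $\nu$ mean-square derivatives of the process.

For $\nu\ge1/2$, our approximation also keeps a sparse set of high frequencies. The next lemma is a Hilbert-valued, half-line relative of the sparse trigonometric approximation of DeVore and Temlyakov (1995). Its proof repeatedly applies partial colorings (Spencer, 1985), as in Reis and Rothvoss (2020). This avoids the logarithm that a union bound would cost.

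**Lemma 5 (High frequencies).** *Let $U:\mathbb R\to\mathcal H$ have frequencies in $|\omega|\ge Q$, and suppose $A=\int|\omega||\hat U(\omega)|d\omega<\infty$. There is a sum $S$ of at most $2Q$ functions $\Re(ve^{i\omega s})$ such that $E=e^{-s}(S-U)$ satisfies, on $\mathbb R_+$,*
$$\|E'\|_2+Q\|E\|_\infty\le CA/\sqrt Q .$$

*Proof.* Scale so that $A=2\pi$. Fourier inversion writes $U$ as the mean of a random *atom* $Z(s)=\Re(ve^{i\omega s})/|\omega|$, with $|v|=1$ and $|\omega|\ge Q$. For integers $i\ge0$, let $I_i=[i/Q,(i+1)/Q]$ and
$$[g]_i^2=\frac Q2\int_{I_i}\big(Q^2|g|^2+|g'|^2\big).$$
Every atom has $[Z]_i\le1$, and every $g$ satisfies $Q\sup_{I_i}|g|\le2[g]_i$. It suffices to find a combination $S$ of at most $2Q$ atoms with
$$[S-U]_i\le C(1+i/Q)/\sqrt Q\qquad\text{for all }i. \tag{6}$$
Indeed, $Q\|E\|_\infty\le2\sup_ie^{-i/Q}[S-U]_i$ and $\|E'\|_2^2\le\frac4Q\sum_ie^{-2i/Q}[S-U]_i^2$. We will use positive weights of bounded total, which makes (6) automatic for $i>Q^2$.

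Start with an average of enough independent atoms that the error is at most $Q^{-1/2}$ for every $i\le Q^2$. Now suppose the current combination $\sum_j\alpha_jZ_j$ has $n>2Q$ atoms and total weight $T$. Its $\ell=\lfloor n/2\rfloor\ge Q$ lightest atoms each weigh at most $2T/n$. Numbering these first, we get $\sigma^2:=\sum_{j\le\ell}\alpha_j^2\le2T^2/n$. Let $\mathcal K$ be the set of $x\in\mathbb R^\ell$ with
$$\Big|\sum_jx_j\alpha_j\Big|\le10\sigma,\qquad\Big[\sum_jx_j\alpha_jZ_j\Big]_i\le10\sigma(1+i/Q)\quad(0\le i\le Q^2).$$

By Fact A.2, the Gaussian probabilities of violating these constraints are each below $1/2$, and their sum is at most
$$\sqrt2\Big(e^{-25}+\sum_{i\ge0}e^{-25(1+i/Q)^2}\Big)\le Q/20 .$$
The Gaussian correlation inequality then gives $\mathcal K$ Gaussian measure at least $e^{-Q/10}\ge e^{-\ell/10}$. By Fact A.3, $\mathcal K$ contains some $x\in\{-1,0,1\}^\ell$ with at least $\ell/100$ nonzero entries. After a change of sign, at least half of them equal $-1$.

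Replace $\alpha_j$ by $(1+x_j)\alpha_j$ for $j\le\ell$. This deletes at least $n/600$ atoms. It moves the combination by at most $15T(1+i/Q)/\sqrt n$ in $[\cdot]_i$ for $i\le Q^2$, and multiplies $T$ by at most $1+15/\sqrt n$.

Repeat until at most $2Q$ atoms remain. The successive values of $n$ decrease geometrically, so $\sum n^{-1/2}\le C/\sqrt Q$. Hence $T$ stays bounded and (6) holds. ∎

**Theorem 3 (Optimal rates).** *For every $\nu>0$ and $Q\ge16$, with constants depending only on $\nu$,*
$$\mathcal E_\nu(Q)\asymp\begin{cases}Q^{-2\nu}&0<\nu\le1,\ \nu\ne\frac12,\\ Q^{-1}\log\log Q&\nu=\frac12,\\ Q^{-\nu-1}&\nu\ge1.\end{cases}$$
*The lower bounds already hold for scalar $\varphi$.*

*Proof of the upper bounds.* It suffices to achieve each bound with rank $13Q$. Plancherel's theorem gives $w_\varphi(h)\le2h^{\min(\nu,1)}$. Next split $\varphi$ at frequency $1/h$, bounding the low part uniformly by Cauchy–Schwarz and the high part in $L^2$. For $h\le1$ this gives
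$$m_\varphi(h)\le Ch^\nu\quad(\nu<\tfrac12),\qquad m_\varphi(h)\le C\sqrt{h\log(2/h)}\quad(\nu=\tfrac12).$$

1. *The case $\nu<1/2$.* Apply Theorem 2.

2. *The case $\nu>1/2$.* Apply Lemma 5 to the function $V$ of Lemma 4. By (5) and Cauchy–Schwarz, $A\le CQ^{1/2-\nu}$. The shifts of $f=(e^{-s}(P+S))'$ span at most $13Q$ dimensions, and $f=\varphi+E'$ with $E=e^{-s}(S-V-W)$. Thus $\|E'\|_2+Q\|E\|_\infty\le CQ^{-\nu}$. Lemma 3, with (4) and $h=1/Q$, bounds the error by $C(Q^{-2\nu}+Q^{-\nu-\min(\nu,1)})$.

3. *The case $\nu=1/2$.* Split $V=V_1+V_2$ at frequency $\Omega=Q\log Q$. Apply Lemma 5 to the lower part $V_1$, for which $A\le C\sqrt{\log\log Q}$. Define $f$ as before. Now $E=E_1+E_2$, with $E_1=e^{-s}(S-V_1-W)$ and $E_2=-e^{-s}V_2$. These satisfy
$$\|E_1'\|_2+Q\|E_1\|_\infty\le C\sqrt{(\log\log Q)/Q},\qquad\|E_2'\|_2+\Omega\|E_2\|_2\le C\Omega^{-1/2}.$$
By (4) with $h=1/Q$, we have $X(E_1)\le C\sqrt{\log\log Q}/Q$. By (3) with $h=1/\Omega$, we have $X(E_2)\le C\sqrt{\log\Omega}/\Omega\le C/Q$. Finally $\|E'\|_2^2\le C(\log\log Q)/Q$. ∎

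*Proof of the lower bounds.* We give three examples. In each, $\varepsilon$ bounds the error of the rank-$Q$ approximations, and $\gamma>0$ is a constant small enough to ensure $\|\varphi\|_{(\nu)}\le1$.

*1. A delayed pulse forces $Q^{-2\nu}$.* Let $h=1/(4Q)$, and let $\beta$ be smooth and supported in $(0,1)$ with $\|\beta\|_2=1$. Take $\varphi(s)=\gamma h^{\nu-1/2}\beta((s-\frac12)/h)$, whose squared $L^2$ norm is $\mu=\gamma^2h^{2\nu}$. Apply Lemma 2 with $t=1/2$ and $n=2Q$. By (1), $\mu-2\varepsilon\le\frac12(\mu+2\varepsilon)$, so $\varepsilon\ge\mu/6$.

*2. A faint oscillation forces $Q^{-\nu-1}$.* Choose a prime $p\in[4Q+2,8Q+4]$, let $\chi$ be its Legendre symbol, and put $h=1/(8p)$. Now let $\beta$ be smooth and supported in $(-\frac12,\frac12)$ with $\beta(0)=1$. Define
$$\Theta(s)=h^{\nu+1}\sum_{j=1}^{2p-1}\chi(j)\,\beta(s/h-j).$$
This function is supported in $(0,\frac14)$. For integers $l\ge0$ we have $\|\Theta'\|_{(l)}\le C_lh^{\nu-l}$, so Hölder's inequality gives $\|\Theta'\|_{(\nu)}\le C$.

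Fix a smooth $\psi$ supported in $[\frac13,1]$ and equal to 1 on $[\frac12,\frac34]$. For $\varphi_\pm=\gamma(\psi\pm\Theta')$ and $b\ge0$,
$$k_{\varphi_+}(\tfrac12,b)-k_{\varphi_-}(\tfrac12,b)=2\gamma^2\int_0^\infty\psi(\tfrac12+s)\,\Theta'(b+s)\,ds=-2\gamma^2\Theta(b).$$
Evaluating at $b=(i+j-1)h$ for $1\le i,j\le p$ gives the matrix $-2\gamma^2h^{\nu+1}M$, where $M_{ij}=\chi(i+j-1)$. Since $MM^\top=pI-\mathbf 1\mathbf 1^\top$, the matrix $M$ has $p-1$ singular values equal to $\sqrt p$.

For a LEG kernel, the corresponding matrix has entries $\langle u(\frac12),e^{-(i-1)hG^\top/2}u(jh)\rangle$, so its rank is at most $Q$. If both $k_{\varphi_\pm}$ are approximated within $\varepsilon$, the Eckart–Young theorem gives
$$p^2(2\varepsilon)^2\ge(p-1-2Q)\,p\,(2\gamma^2h^{\nu+1})^2 .$$
Thus $\varepsilon\ge\gamma^2h^{\nu+1}/\sqrt2$.

*3. Two logarithmic peaks force $(\log\log Q)/Q$ when $\nu=1/2$.* By example 1 we may assume that $Q$ is large. For $0<eh\le\delta\le1$, put
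$$\beta_{h,\delta}=\big(\log(\delta/h)\big)^{-1/2}\int_h^\delta\mathbf 1_{[-t,t]}\,\frac{dt}t .$$
The Fourier transform of the integral is $\frac2\omega\int_h^\delta\sin(\omega t)\frac{dt}t$. Its modulus is at most $C\min(\delta,|\omega|^{-1},h^{-1}\omega^{-2})$, which gives $\|\beta_{h,\delta}\|_{(1/2)}\le C$. Moreover, $\beta_{h,\delta}$ is supported in $[-\delta,\delta]$, equals $\sqrt{\log(\delta/h)}$ on $[-h,h]$, and has squared $L^2$ norm at most $4\delta$.

Take $h=Q^{-1}(\log Q)^{-1/4}$ and
$$\varphi=\gamma\,\beta_{h,1/10}(\cdot-\tfrac1{10})+\gamma\,\beta_{h,1/Q}(\cdot-\tfrac34).$$
The two peaks have heights $\gamma\sqrt{J_1}$ and $\gamma\sqrt{J_2}$, where $J_1=\log\frac1{10h}\sim\log Q$ and $J_2=\frac14\log\log Q$. We may assume $\varepsilon\le J_2/Q$, so that $\varepsilon=o(h\sqrt{J_1})$. Then (1) gives
$$\int_0^h\langle f(\tfrac1{10}+s),f(\tfrac34+s)\rangle ds\ge\tfrac12\gamma^2h\sqrt{J_1J_2},\qquad\int_0^h|f(\tfrac1{10}+s)|^2ds\le2\gamma^2hJ_1 .$$
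By Cauchy–Schwarz, $\int_{3/4}^{3/4+h}|f|^2\ge\gamma^2hJ_2/8$. The tall peak has thus forced $f$ to reproduce the short one.

Now use Lemma 2 with $t=3/4$ and $n=\lfloor1/(4h)\rfloor$, followed by (1):
$$\gamma^2hJ_2/8\le8Qh\int_{1/2}^1|f|^2\le8Qh\,(4\gamma^2/Q+2\varepsilon).$$
Hence $\varepsilon\ge\gamma^2(J_2-256)/(128Q)$, as required. ∎

## 6 An exponential gap between the line and trees

The preceding lower bounds use the time-homogeneity of LEG models. A general hidden Markov model has more freedom. For example, it can decorrelate cousins by rotating the state differently on each branch. To handle such models we show that nearly orthogonal vectors on a binary tree must span many dimensions along some path. The proof accumulates entropy over scales, in the spirit of Nayak's (1999) bound for random access codes.

**Lemma 6 (Dimension of a path).** *Let $0<\eta\le1/4$, let $q=\lceil1/\eta\rceil$, and let $n$ be a power of $q$. Assign a unit vector $y_u$ to each vertex at depths $0,\dots,n-1$ of a complete binary tree. Suppose that:*

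1. *$\langle y_u,y_{u'}\rangle\le\eta$ for distinct vertices of equal depth;*
2. *each root-to-leaf path has an orthogonal projection $\Pi$ of rank at most $Q$ with $|\Pi y_u|^2\ge1/2$ for all $u$ on the path.*

*Then $Q\ge c_\eta n^{1-16\eta}$.*

*Proof.* Choose a path uniformly at random. Put $\kappa=\log_2(12/\sqrt\eta)$, $\theta=q\kappa/\eta$ and $\theta'=q\theta/\eta$. For a matrix $A\succeq0$ define
$$F(A)=\operatorname{tr}g(A),\qquad g(x)=x\log(1+x/\theta').$$
The function $g$ is increasing and convex, and $g'(x)\le2x/\theta'$.

*1. The path avoids any small subspace fixed in advance.* Fix a vertex and a subspace $U$. We claim that the next $m$ vectors $y_1,\dots,y_m$ of the path below that vertex satisfy
$$\mathbb E\sum_{t=1}^m|\Pi_Uy_t|^2\le2\eta m+\kappa\dim U. \tag{7}$$
We may assume $\dim U\ge1$. Cover the unit ball of $U$ by $M\le(3/\sqrt\eta)^{\dim U}$ balls of radius $\sqrt\eta$. Group the $2^t$ candidates for $y_t$ according to a ball containing their projection.

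In a group of size $l$, the mean vector has squared norm at most $\eta+1/l$, and the projections have variance at most $\eta$. Their squared norms therefore sum to at most $2\eta l+1$. It follows that $\mathbb E|\Pi_Uy_t|^2\le2\eta+\min(1,M2^{-t})$. Summing over $t$ proves (7), because $\log_2M+2\le\kappa\dim U$.

*2. Merging $q$ runs increases $F$ only slightly.* Take $T=qm$ consecutive levels and divide them into $q$ runs of length $m$. Let $A_r$ be the sum of $y_uy_u^\top$ over the path vertices in run $r$. We claim that
$$\mathbb EF\Big(\sum_rA_r\Big)\le\sum_r\mathbb EF(A_r)+8\eta T\log q. \tag{8}$$

Let $H_r$ be the spectral part of $A_r$ with eigenvalues above $\theta$, and put $H=\sum_rH_r$. Then $0\preceq\sum_rA_r-H\preceq q\theta I$. Weyl's inequalities and the bound on $g'$ give
$$F\Big(\sum_rA_r\Big)-F(H)\le2q\theta T/\theta'=2\eta T. \tag{9}$$

Next, let $\Delta(\lambda)=\sum_r\operatorname{tr}H_r[(H_r+\lambda)^{-1}-(H+\lambda)^{-1}]$. This is nonnegative for $\lambda>0$, since $H_r\preceq H$. Therefore
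$$F(H)-\sum_rF(H_r)=\int_{\theta'}^\infty\Delta\le\int_0^\infty\Delta=\sum_r\operatorname{tr}H_r(\log H-\log H_r). \tag{10}$$

Let $U_r$ be the sum of the ranges of $H_1,\dots,H_r$, with $U_0=0$, and let $P_s$ project onto $U_s\ominus U_{s-1}$. Put $p_{rs}=\operatorname{tr}P_sH_r$ and $p_s=\sum_rp_{rs}$. By Fact A.4, applied on $U_q$, the right side of (10) is at most $\sum_{r,s}p_{rs}\log(p_s/p_{rs})$.

Since $H_r$ has range in $U_r$, the off-diagonal mass satisfies
$$\zeta:=\sum_{r\ne s}p_{rs}=\sum_r\operatorname{tr}\Pi_{U_{r-1}}H_r\le\sum_r\operatorname{tr}\Pi_{U_{r-1}}A_r .$$
The space $U_{r-1}$ is determined before run $r$ begins, and its dimension is at most $qm/\theta=\eta m/\kappa$. So (7) gives $\mathbb E\zeta\le3\eta T$.

The terms $p_{ss}\log(p_s/p_{ss})$ sum to at most $\zeta$, because $\log x\le x-1$. By the log-sum inequality, the terms with $r\neq s$ sum to at most $\zeta\log(qT/\zeta)$. The function $\zeta\log(eqT/\zeta)$ is concave and increasing on $[0,qT]$. Hence the expectation of (10) is at most
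$$3\eta T\log\frac{eq}{3\eta}\le6\eta T\log q .$$
Together with (9) and $F(H_r)\le F(A_r)$, this proves (8).

*3. Summing over scales.* Let $A$ be the sum of $y_uy_u^\top$ over the whole path. A single vector has $F\le1$. Applying (8) at each of the $\log_qn$ scales gives $\mathbb EF(A)\le n(1+8\eta\log n)$.

On every path, however, the $Q$ largest eigenvalues of $A$ sum to at least $n/2$. Convexity gives $F(A)\ge\frac n2\log\frac n{2Q\theta'}$. Comparing the two bounds yields $Q\ge n^{1-16\eta}/(2e^2\theta')$. ∎

**Theorem 4 (The cost of branching).** *Let $0<\varepsilon\le1/100$, and consider the echo kernel with lag $L\ge2$.*

1. *On the line, its lineage kernel is uniformly within $\varepsilon$ of a LEG kernel of rank at most $C\varepsilon^{-2}\log(L/\varepsilon)$.*
2. *On trees, the least LEG rank achieving uniform error $\varepsilon$ lies between $cL/\varepsilon$ and $CL/\varepsilon$.*
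3. *On the vertices of the complete binary tree with unit edges and depth $2L$, let $Q^*$ be the least state dimension of a Gaussian hidden Markov model matching every covariance within $\varepsilon$. Then*
$$c_\varepsilon L^{1-64\varepsilon}\le Q^*\le C\varepsilon^{-3}L^{1-\varepsilon/5}.$$

*Proof.*

*Part 1.* This is the sampling argument of Rahimi and Recht (2007), with damping. The lineage kernel vanishes beyond $L+1$. It equals $\mathbb E\cos(\omega\tau)$, where $\omega$ has density at most $C\omega^{-2}$. Choose $\Omega=C/\varepsilon$ so that $\mathbb P(|\omega|>\Omega)\le\varepsilon/4$, and put $\lambda=\varepsilon/(4L+4)$. For independent copies $\omega_j$ of $\omega$, consider
$$\frac{e^{-\lambda|\tau|}}m\sum_{j=1}^m\mathbf 1_{\{|\omega_j|\le\Omega\}}\cos(\omega_j\tau).$$
This is a LEG kernel of rank at most $2m$, and its mean is within $\varepsilon/2$ of the target.

Its deviation from the mean is at most $\varepsilon/2$ whenever $|\tau|\ge\lambda^{-1}\log(4/\varepsilon)$. For smaller $|\tau|$, note that the undamped deviation is $2\Omega$-Lipschitz, so it suffices to bound it by $\varepsilon/4$ on a grid of spacing $\varepsilon/(8\Omega)$. Hoeffding's inequality and a union bound achieve this with $m\le C\varepsilon^{-2}\log(L/\varepsilon)$.

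*Part 2.* After rescaling the support to $[0,1]$, we have $m_\varphi(h)^2\le CLh$. Theorem 2 gives the upper bound.

For the lower bound, return to the original scale and put $h=32\varepsilon$. On $\mathbb R_+$, the function $|D_h\varphi|^2$ equals $1/2$ on three intervals of length $h$ and vanishes elsewhere. Apply Lemma 2 to $D_hf$ with $t=L+1-h$ and $n=\lfloor(L+1)/h\rfloor\ge L/h$. By (2),
$$h/2-8\varepsilon\le(Q/n)(3h/2+8\varepsilon).$$
Thus $Q\ge n/7\ge L/(224\varepsilon)$.

*Part 3, lower bound.* At the vertices, the target process is $x_v=(\xi_v+\xi_{v-L})/\sqrt2$. Here $v-L$ is the ancestor $L$ steps above $v$, possibly on the trunk, and the $\xi$'s are independent standard normals. Let $\tilde x$ be an $\varepsilon$-accurate model with state dimension $Q$. We regard random variables as vectors in $L^2$.

Put $\eta=4\varepsilon$. By adjusting $c_\varepsilon$, we may assume $2^{-L/2}\le\varepsilon$. Let $n$ be the largest power of $\lceil1/\eta\rceil$ not exceeding $L/2$. For $u$ of depth less than $n$, let $S_u$ be the set of its descendants exactly $L$ levels below. For a set $S$ put $Y(S)=\sqrt2\,|S|^{-1}\sum_{v\in S}\tilde x_v$.

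Take $S\subset S_u$ and $S'\subset S_{u'}$, each with at least $2^{L/2}$ elements. For the target process, the inner product of the corresponding averages would be $\mathbf 1_{\{u=u'\}}+|S\cap S'|/(|S||S'|)$. Hence
$$\big|\langle Y(S),Y(S')\rangle-\mathbf 1_{\{u=u'\}}\big|\le3\varepsilon. \tag{11}$$
The unit vectors $y_u=Y(S_u)/|Y(S_u)|$ therefore satisfy the first hypothesis of Lemma 6.

For the second, extend a path to a vertex $w$ of depth $n$, and let $\Pi$ project onto the span of the coordinates of $\mathbf z_w$. Fix a proper ancestor $u$ of $w$ on this path. Split $S_u$ into the part $S$ below $w$ and the remainder $S'$. Both have at least $2^{L/2}$ elements.

Conditional independence gives $\langle Y(S),Y(S')\rangle=\langle\Pi Y(S),\Pi Y(S')\rangle$. By (11), $|\Pi Y(S)|^2\ge(1-3\varepsilon)^2/(1+3\varepsilon)$, and so $|Y(S)-\Pi Y(S)|^2\le12\varepsilon$. Also by (11), $|Y(S_u)-Y(S)|^2\le12\varepsilon$. It follows that
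$$|y_u-\Pi y_u|^2\le48\varepsilon/(1-3\varepsilon)\le1/2 .$$
Lemma 6 now gives $Q\ge c_\varepsilon L^{1-64\varepsilon}$.

*Part 3, upper bound.* Include the $L$ trunk vertices above the root, at negative depths. Put $J=\lceil4/\varepsilon\rceil$ and $q=\lfloor L^{1/J}\rfloor$. For $0\le j\le J$, a *$j$-piece* is a connected component of the vertices sharing a value of $\lfloor\text{depth}/q^j\rfloor$. The pieces are nested, the 0-pieces are single vertices, and a $j$-piece has fewer than $2^{q^j}$ vertices.

For $j\ge1$, give each $j$-piece an independent standard Gaussian vector of dimension $d_j=\lceil C\varepsilon^{-2}q^{j-1}\rceil$. Let $g_j(u)$ be the vector of the $j$-piece containing $u$. By Fact A.5, we can choose unit vectors $e_j(u)\in\mathbb R^{d_j}$ with $|\langle e_j(u),e_j(u')\rangle|\le\varepsilon/4$ for distinct vertices in the same $(j-1)$-piece. Define
$$\tilde\xi_u=J^{-1/2}\sum_{j=1}^J\langle e_j(u),g_j(u)\rangle,\qquad\tilde x_v=(\tilde\xi_v+\tilde\xi_{v-L})/\sqrt2 .$$

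Each $\tilde\xi_u$ has variance 1. Consider the covariance of $\tilde\xi_u$ and $\tilde\xi_{u'}$ for $u\ne u'$. Scales at which the two vertices lie in different pieces contribute zero. The first scale at which they share a piece contributes at most $1/J$ in absolute value, and each later scale at most $\varepsilon/(4J)$. The total is at most $\varepsilon/2$, so $\tilde x$ is $\varepsilon$-accurate.

Let $\mathbf z_v$ list the Gaussian vectors of all pieces that meet the path from $v-L$ to $v$. A child's state consists of coordinates of its parent's state, together with fresh vectors for the pieces that begin at that child. So $\mathbf z$ is Markov on the tree, and $\tilde x_v$ is a linear function of $\mathbf z_v$. Since $q^j\le L$, the state dimension is at most
$$\sum_{j=1}^J(L/q^j+2)\,d_j\le CJ\varepsilon^{-2}L/q\le C\varepsilon^{-3}L^{1-\varepsilon/5}.\qquad∎$$

The large tree in part 3 is necessary. By the Johnson–Lindenstrauss lemma, any covariance with unit variances on $n$ points is entrywise within $\varepsilon$ of a factor model with $O(\varepsilon^{-2}\log n)$ factors. Here that number is $O(\varepsilon^{-2}L)$. For the echo kernel at fixed $\varepsilon$, the best possible use of the tree structure therefore saves only a factor $L^{\Theta(\varepsilon)}$ over ignoring it.

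## 7 Extensions

*Vector observations.* Consider $D$ outputs with cross-covariances $\int_0^\infty\langle\varphi_i(a+s),\varphi_j(b+s)\rangle ds$. Approximate each $\varphi_i$ as above, and realize all the approximants on the sum of their shift spaces, as in Lemma 1. The estimates in Lemma 3 apply to each pair $i,j$. The upper bounds therefore hold entrywise, with the rank multiplied by $D$. The lower bounds apply to any single output. For fixed $D$, the rates in Theorem 3 are unchanged.

*Observations at simultaneous tips.* Phylogenetic data often reveal only the values $k(a,a)$. The exponential gap persists in this case. Apply Lemma 2 to the echo kernel with $t=n=L$ and $h=1$, using (1) only with $a=b$. This gives $\frac12-2\varepsilon\le\frac QL(\frac12+2\varepsilon)$, so $Q\ge L/3$ whenever $\varepsilon\le1/8$.

## 8 Conclusions

LEG models remain general on trees, provided their latent coordinates are coupled. We have found their optimal uniform error for every Sobolev smoothness at finite memory. We have also shown that a kernel which is cheap on the line can need exponentially larger states once lineages branch, whichever Gaussian state-space family is used. These results concern uniform covariance error, the criterion of the original generality theorem. They do not address posterior error, and the best constant in the exponent $1-\Theta(\varepsilon)$ remains open.

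## References

- J. Abate and W. Whitt (1992). The Fourier-series method for inverting transforms of probability distributions. *Queueing Systems* 10.
- P. Bastide, L. S. T. Ho, G. Baele, P. Lemey and M. Suchard (2021). Efficient Bayesian inference of general Gaussian models on large phylogenetic trees. *Ann. Appl. Stat.* 15.
- D. Bolin, A. B. Simas, E. Karlsson Strandh and J. Wallin (2026). Gaussian processes on directed metric graphs. arXiv:2609.01435.
- P. Borwein and T. Erdélyi (2000). Pointwise Remez- and Nikolskii-type inequalities for exponential sums. *Math. Ann.* 316.
- R. DeVore and V. Temlyakov (1995). Nonlinear approximation by trigonometric sums. *J. Fourier Anal. Appl.* 2.
- T. Erdélyi, C. Musco and C. Musco (2020). Fourier sparse leverage scores and approximate kernel learning. arXiv:2006.07340.
- D. Foreman-Mackey, E. Agol, S. Ambikasaran and R. Angus (2017). Fast and scalable Gaussian process modeling with applications to astronomical time series. *Astron. J.* 154.
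- A. Giannopoulos (1997). On some vector balancing problems. *Studia Math.* 122.
- E. Gluskin (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.* 64.
- J. Hartikainen and S. Särkkä (2010). Kalman filtering and smoothing solutions to temporal Gaussian process regression models. *IEEE MLSP*.
- W. Irving and A. Willsky (2001). A canonical correlations approach to multiscale stochastic realization. *IEEE Trans. Automat. Control* 46.
- W. Johnson and J. Lindenstrauss (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26.
- N. Jones and J. Moriarty (2013). Evolutionary inference for function-valued traits: Gaussian process regression on phylogenies. *J. R. Soc. Interface* 10.
- P. Lax and R. Phillips (1967). *Scattering Theory*. Academic Press.
- G. Lindblad (1975). Completely positive maps and entropy inequalities. *Comm. Math. Phys.* 40.
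- J. Loper, D. Blei, J. Cunningham and L. Paninski (2020). A general linear-time inference method for Gaussian Processes on one dimension. arXiv:2003.05554.
- V. Mitov, K. Bartoszek, G. Asimomitis and T. Stadler (2018). Fast likelihood evaluation for multivariate phylogenetic comparative methods: the PCMBase R package. arXiv:1809.09014.
- A. Nayak (1999). Optimal lower bounds for quantum automata and random access codes. *FOCS*.
- A. Rahimi and B. Recht (2007). Random features for large-scale kernel machines. *NIPS*.
- V. Reis and T. Rothvoss (2020). Linear size sparsifier and the geometry of the operator norm ball. *SODA*.
- T. Royen (2014). A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. arXiv:1408.1028.
- J. Spencer (1985). Six standard deviations suffice. *Trans. Amer. Math. Soc.* 289.
- J. Ver Hoef and E. Peterson (2010). A moving average approach for spatial statistical models of stream networks. *J. Amer. Statist. Assoc.* 105.
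- A. Wilson and R. Adams (2013). Gaussian process kernels for pattern discovery and extrapolation. *ICML*.
- Y. Yang and R. Renner (2020). Ultimate limit on time signal generation. arXiv:2004.07857.

## Appendix A: Known results

**Fact A.1 (Translation representation; Lax and Phillips, 1967, Chapter III).** *A strongly continuous contraction semigroup on a separable Hilbert space that tends strongly to zero is isometrically equivalent to the left shift on a closed invariant subspace of some $L^2(\mathbb R_+;\mathcal H)$.* For a real space, complexify it and then regard $\mathcal H$ as real.

**Fact A.2 (Gaussian estimates).** *Let $\gamma_\ell$ be standard Gaussian measure on $\mathbb R^\ell$.*

1. *If $\mathcal K_1,\mathcal K_2$ are closed, convex and symmetric, then $\gamma_\ell(\mathcal K_1\cap\mathcal K_2)\ge\gamma_\ell(\mathcal K_1)\gamma_\ell(\mathcal K_2)$ (Royen, 2014).*
2. *If $Y$ is a centered Gaussian vector in a Hilbert space and $\mathbb E|Y|^2\le\sigma^2$, then $\mathbb P(|Y|>t\sigma)\le\sqrt2e^{-t^2/4}$.*

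For the second statement, diagonalization and Jensen's inequality give $\mathbb Ee^{|Y|^2/(4\sigma^2)}\le\sqrt2$.

**Fact A.3 (Partial coloring; Gluskin, 1989; Giannopoulos, 1997).** *A closed symmetric convex set $\mathcal K\subset\mathbb R^\ell$ with $\gamma_\ell(\mathcal K)\ge e^{-\ell/10}$ contains a point of $\{-1,0,1\}^\ell$ with at least $\ell/100$ nonzero entries.*

*Proof.* By symmetry, $\gamma_\ell(y+\mathcal K)\ge e^{-\ell/2}\gamma_\ell(\mathcal K)$ for $y\in\{\pm1\}^\ell$. So some point lies in at least $2^\ell e^{-0.6\ell}\ge e^{0.09\ell}$ of these translates. A Hamming ball of radius $\ell/100$ has at most $e^{0.06\ell}$ elements. Two of the corresponding sign vectors $y,y'$ therefore differ in more than $\ell/100$ places, and $(y-y')/2\in\mathcal K$. ∎

**Fact A.4 (Monotonicity of relative entropy; Lindblad, 1975).** *Let $0\preceq X\preceq Y$ be matrices, and let $(P_s)$ be orthogonal projections summing to the identity. With the convention $0\log0=0$,*
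$$\operatorname{tr}X(\log X-\log Y)\ge\sum_s\operatorname{tr}(P_sX)\log\frac{\operatorname{tr}P_sX}{\operatorname{tr}P_sY}.$$

**Fact A.5 (Nearly orthogonal vectors; Johnson and Lindenstrauss, 1984).** *If $0<\eta<1$ and $d\ge C\eta^{-2}\log(2m)$, then $\mathbb R^d$ contains $m$ unit vectors whose pairwise inner products have absolute value at most $\eta$.*
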